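# Causal Matrix Completion: A Short Proof of Entry-wise Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic nearest neighbors (SNN), due to Agarwal, Dahleh, Shah and Shen (2021), imputes an entry of a noisy low-rank matrix whose observation pattern may depend on the signal. Its main guarantee is an entry-wise error bound. Existing proofs first show that principal component regression recovers a vector of weights.

We give a proof of about one page that skips this step. It uses three matrix identities, a variance computation, and the net bound on the norm of a random matrix. It gives a sharper rate than the 2021 theorem, and a few more lines give the authors' 2026 version. We impose one rank condition that the 2021 statement omits, and we show that the statement is false without it. The condition is weaker than the one added in 2026.

## 1 Introduction

In recommender systems and policy evaluation, the factors that determine an outcome often also determine whether it is recorded. Such data are missing not at random (MNAR), and guarantees built on independent sampling do not apply. Agarwal et al. (2021) proposed a local remedy, SNN. It finds a fully observed "anchor" block, regresses the target row on that block by principal component regression (PCR), and applies the fitted weights to the target column.

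Their main result, Theorem 2 of that paper, bounds the error of SNN at a single entry. Our aim is to prove it directly.

### 1.1 Why the Weights Need Not Be Estimated: A Teaser

Suppose there is no noise. Let $M$ be the anchor block, $\beta^\top M$ the target row, and $M\alpha$ the target column. The target entry is $\beta^\top M\alpha$. It equals $(\beta^\top M)\,W\,(M\alpha)$ for *every* matrix $W$ satisfying $MWM=M$.

With noise, SNN has the same form, with $W$ a truncated pseudoinverse of the noisy block. So we only need $MWM\approx M$, together with norm bounds showing that $W$ does not amplify the remaining noise. We never compare fitted weights or singular vectors with their population versions.

### 1.2 Problem Statement

Let $Y=A+[\varepsilon_{\ell t}]\in\mathbb R^{m\times n}$. The entry $Y_{\ell t}$ is observed when $D_{\ell t}=1$, where $D$ is a binary mask. We wish to estimate one entry $A_{ij}$.

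For each $k\in[K]$, we are given anchor rows $\mathsf{AR}_k\subseteq[m]\setminus\{i\}$ and anchor columns $\mathsf{AC}_k\subseteq[n]\setminus\{j\}$. They are chosen from $D$ so that

$$S_k=Y_{\mathsf{AR}_k,\mathsf{AC}_k},\qquad x_k=Y_{\mathsf{AR}_k,j},\qquad q_k=Y_{i,\mathsf{AC}_k}^\top$$

are fully observed. As in Agarwal et al. (2021, Figure 5 and the proof of Proposition 2), the target's own row and column are not anchors. This is automatic when $D_{ij}=0$.

### 1.3 Contributions & Paper Organization

**Section 2: Related works.** We describe the earlier proofs and the sources of our ingredients.

**Sections 3 and 4: Framework and algorithm.** We recall the model and write both the estimand and the estimator as bilinear forms.

**Section 5: Theoretical results.** Theorem 1 is the consistency theorem, and its proof is Appendix A. Three complements follow: a high-probability version, a normal limit, and a counterexample showing that the rank condition is needed. Appendix A uses none of them.

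### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. Set

$$a_k=|\mathsf{AR}_k|,\qquad b_k=|\mathsf{AC}_k|,\qquad N_k=\min\{a_k,b_k\},\qquad \bar N_k=\max\{a_k,b_k\}.$$

We drop the index $k$ when discussing a single group.

## 2 Related Works

**Proofs through weight recovery.** Agarwal et al. (2021) expand the error around the population weights. They import Lemmas F.2 and G.1 of Agarwal, Shah and Shen (2020), which bound the weight error and its projection onto the signal subspace. Those lemmas rest on an error-in-variables theory of PCR (Agarwal, Shah and Shen, 2025). That theory uses singular subspace perturbation, $\ell_{2,\infty}$ bounds for the truncated SVD, and concentration of quadratic forms. Appendix A needs none of these.

**Recent refinements.** Agarwal et al. (2026, Theorem 1) give a high-probability bound for one anchor block under a signal-to-noise condition. They describe their analysis as controlling the row-side PCR error, and suggest that a more symmetric result may hold. Shen (2026, Theorem 2) sharpens the weight error from $N^{-3/4}$ to $N^{-1}$, up to logarithms, for square blocks of fixed rank. This corresponds to a prediction error of order $N^{-1/2}$, so we do not claim that order as new. Our comparison with these two papers is based on their main texts.

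**Bilinear forms and CUR approximation.** Two lines of work are closest to our method.

- The row–column symmetry of SNN is Proposition 1 of Agarwal et al. (2021). Shen, Ding, Sekhon and Yu (2023) develop it. Holding the anchor block fixed, they obtain a variance with row, column and interaction parts. These correspond to terms 2–4 in Appendix A.
- SNN computes an entry of a rank-truncated CUR approximation. Our bound on $MWM-M$ is the kind of deterministic estimate found in Osinsky and Zamarashkin (2018) and Hamm and Huang (2021, Theorems 4.2 and 4.6). Such estimates alone do not give consistency here, because they charge the full norm of the noise in the target row and column.

Our contribution is to combine the two views. We treat the anchor noise by its norm and the remaining noise by its variance.

**Entry-wise inference.** Normal limits with both a row and a column contribution appear in Bai and Ng (2021) and Yan and Wainwright (2024) for related estimators, and in Agarwal et al. (2026) for SNN. Huang (2026) computes the corresponding derivative of the CUR map. Theorem 2 is a result of this type.

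## 3 The Causal Framework

The model is that of Agarwal et al. (2021), and we keep their numbering of Assumptions 1–7.

### 3.1 Assumptions

**Assumption 1 (Factor model).** $A_{\ell t}=\langle u_\ell,v_t\rangle$ for latent vectors $u_\ell,v_t\in\mathbb R^{r_0}$.

**Assumption 2 (Selection on latent factors).** The noise has mean zero given the latent vectors and $D$.

**Assumption 3 (Span inclusion).** For each $k$, there is a vector $w_k$ with $u_i=\sum_{\ell\in\mathsf{AR}_k}w_{k,\ell}\,u_\ell$.

**Interpretation.** The original Assumption 3 asks for such a representation from every set of at least $\mu$ rows observed in column $j$, and the original theorem takes $a_k\ge\mu$. We use only the consequence above. From now on, all probabilities are conditional on the latent vectors and $D$, so $A$ and the anchor sets are fixed.

### 3.2 Identification

Let $M=\mathbb E S$, and let $\beta$ be the projection of $w$ onto the column space of $M$. This vector is called $\widetilde\beta^{(k)}$ in the original. Taking inner products of Assumption 3 with the column factors gives

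$$\mathbb E q=M^\top w=M^\top\beta,\qquad A_{ij}=w^\top\mathbb E x. \tag{1}$$

## 4 SNN as a Bilinear Form

Let $r=\operatorname{rank}(M)$, written $r_k$ for group $k$. As in the original theorem, PCR retains $r$ components. From a singular value decomposition $S=\sum_\ell\hat\tau_\ell\hat u_\ell\hat v_\ell^\top$, in decreasing order, form

$$\widehat S=\sum_{\ell\le r}\hat\tau_\ell\,\hat u_\ell\hat v_\ell^\top,\qquad W=\widehat S^{\dagger}.$$

SNN fits the weights $\hat\beta=W^\top q$, predicts $\langle x,\hat\beta\rangle$, and averages over groups. Hence

$$\widehat A_{ij}=\frac1K\sum_{k=1}^K q_k^\top W_k\,x_k .$$

**Interpretation.** Within a group, $q$, $W$ and $x$ are computed from disjoint sets of entries. Under Assumption 4 below, they are therefore independent.

## 5 Theoretical Results

### 5.1 Additional Assumptions

Assumptions 6–8 are imposed on every group.

**Assumption 4 (Sub-gaussian noise).** The $\varepsilon_{\ell t}$ are independent, with variances $\sigma_{\ell t}^2\le\sigma^2$ and $\|\varepsilon_{\ell t}\|_{\psi_2}\le C\sigma_{\ell t}$. Here $\sigma>0$.

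**Assumption 5 (Bounded signal).** All entries of $A$ lie in $[-1,1]$.

**Assumption 6 (Balanced spectrum).** The smallest nonzero singular value $\tau$ of $M$ satisfies $\tau\ge c\|M\|$, and $\|M\|_F^2\ge c'ab$, for constants $c,c'>0$.

**Assumption 7 (Subspace inclusion).** $\mathbb E x$ lies in the column space of $M$.

**Assumption 8 (Rank).** $\sigma r\le c_0\sqrt{ab}$, where $c_0>0$ depends only on $C,c,c'$ and is specified in Appendix A.

Put $\alpha=M^\dagger\,\mathbb E x$, and let $Z,\xi,\eta$ be the noise in $S,x,q$. By (1) and Assumption 7,

$$S=M+Z,\qquad x=M\alpha+\xi,\qquad q=M^\top\beta+\eta,\qquad A_{ij}=\beta^\top M\alpha. \tag{2}$$

**Constants.** Agarwal et al. (2021) take $\sigma$ to be bounded. Our finite-sample bounds need only a constant $\rho_0$ such that

$$\rho:=\sigma\sqrt{r/N}\le\rho_0$$

in every group. This is weaker, since $r\le N$ gives $\rho\le\sigma$. The constants $c_1,C_2>0$ and those hidden in $\lesssim$ depend only on $C,c,c',\rho_0$.

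### 5.2 Finite-sample Consistency

Define

$$\delta_k=\sqrt{\frac{r_k}{b_k}}+\frac{r_k\min\{1,\|\beta_k\|_1\}}{\sqrt{N_k}},\qquad R_k=\frac{r_k^{1/2}}{b_k^{1/4}}+\frac{r_k^{3/2}\,\|\beta_k\|_1\log^{1/2}(a_kb_k)}{\sqrt{N_k}} .$$

**Theorem 1.** *Under Assumptions 1–8, for every $t>0$,*

$$\mathbb P\Big(|\widehat A_{ij}-A_{ij}|>\frac{t\sigma}{K}\sum_{k}\delta_k\Big)\le\frac{C_2}{t}+4\sum_k e^{-c_1\sqrt{a_kb_k}}. \tag{3}$$

*In particular, if $\sigma$ is bounded and $K=o(\min_k(a_kb_k)^{10})$, then*

$$\widehat A_{ij}-A_{ij}=O_p\bigg(\frac1K\Big\{\sum_kR_k+\Big[\sum_k\|\beta_k\|^2\Big]^{1/2}\Big\}\bigg). \tag{4}$$

Display (4) is the conclusion of Theorem 2 of Agarwal et al. (2021). Replacing variances by tail bounds in the proof gives the following.

**Proposition 1.** *Let Assumptions 1–8 hold with $K=1$. Suppose $L=\log(ab)\ge1$ and $\sigma^2L\le\bar N$. With probability $1-O((ab)^{-10})$,*

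$$|\widehat A_{ij}-A_{ij}|\lesssim\frac{\sigma\,(r+\sqrt{rL})}{\sqrt N}.$$

### 5.3 Asymptotic Normality

Theorem 3 of Agarwal et al. (2021) takes $\sigma$ bounded and assumes, as its condition (iv), that

$$\sum_kR_k=o\Big(\Big[\sum_k\operatorname{Var}\langle\beta_k,\xi_k\rangle\Big]^{1/2}\Big).$$

Inequality (5) below, which does not use Assumption 8, gives $\|\beta_k\|\lesssim R_k$. The square root on the right is therefore $O(\sum_kR_k)$. So condition (iv) is never met, and that theorem holds vacuously. The following version has conditions that can be met.

**Theorem 2.** *Let Assumptions 1–8 hold, with $\sigma$ bounded and $K=o(\min_k(a_kb_k)^{10})$. Set*

$$\Lambda=\frac1K\sum_k\big(\langle\beta_k,\xi_k\rangle+\langle\alpha_k,\eta_k\rangle\big),\qquad s^2=\operatorname{Var}\Lambda,\qquad\omega=\frac1K\sum_k\frac{r_k^{3/2}}{N_k}.$$

*Then $\widehat A_{ij}-A_{ij}=\Lambda+O_p(\omega)$. If $\omega=o(s)$, then $(\widehat A_{ij}-A_{ij})/s\xrightarrow{d}\mathcal N(0,1)$.*

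For example, take an all-ones signal, standard Gaussian noise, $K=1$ and $a=b=N$. Then $s^2=2/N$ and $\omega=1/N$.

### 5.4 Discussion of Assumptions

**Interpretation of Assumption 8.** This is the only hypothesis absent from the 2021 statement. For bounded $\sigma$, it can fail only when $r$, $a$ and $b$ are all of the same order.

It holds automatically for large blocks if the latent dimension is fixed. It also does so whenever the quantities $R_k$ stay bounded. In that case $r^2=O(b)$ and $r\le a$, so $r=O((ab)^{1/3})$. Outside these regimes it cannot be dropped.

**Proposition 2.** *There is a sequence of instances with $K=1$, $\sigma=1$, $a=b=r=3d\to\infty$ and $\|\beta\|_1=\|\beta\|=1$ that satisfies the original Assumptions 1–7 with fixed constants, and for which*

$$d^{3/2}/|\widehat A_{ij}-A_{ij}|=O_p(1).$$

*The rate in (4) is of order $d\sqrt{\log d}$ for these instances, so (4) fails.*

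**Hypotheses that are not needed.** Theorem 1 does not require disjoint anchor rows across groups, or a lower bound on $\|\beta_k\|$.

### 5.5 Discussion of Results

**Comparison with the 2021 bound.** Relative to (4), the bound (3) replaces $b^{-1/4}$ by $b^{-1/2}$. It also removes a factor $\sqrt{r\log(ab)}$ from the second term and drops the last term.

**Comparison with the 2026 bound.** Theorem 1 of Agarwal et al. (2026) makes assumptions that imply Assumptions 1–7. It also requires, for a large constant $C'$,

$$ab\ge C'\sigma^2r(\sqrt a+\sqrt b+\sqrt L)^2,\qquad C'\sigma^2L\le N.$$

Its conclusion is that, with probability $1-O((ab)^{-10})$,

$$|\widehat A_{ij}-A_{ij}|\lesssim\frac{\sigma r}{\sqrt N}+\sqrt r\,\max\Big\{\Big(\frac{\sigma^2L}{b}\Big)^{1/4},\Big(\frac{\sigma^2L}{a}\Big)^{1/2}\Big\}.$$

The first requirement gives $\sigma r/\sqrt{ab}\le\rho\le C'^{-1/2}$, and hence Assumption 8. The second makes the maximum at least $(\sigma^2L/N)^{1/2}$. Proposition 1 therefore implies that theorem, with a bound symmetric in rows and columns.

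## Appendix A: Proof of Theorem 1

We work with one group until the last step. Put $\theta=\min\{1,\|\beta\|_1\}$.

*The signal.* Assumption 6 gives $r\tau^2\ge c^2\|M\|_F^2\ge c^2c'ab$. Since $\alpha$ lies in the row space of $M$ and $\beta$ in its column space, we have $\tau\|\alpha\|\le\|M\alpha\|$ and $\tau\|\beta\|\le\|M^\top\beta\|$.

The entries of $M$, $M\alpha$ and $M^\top\beta$ are entries of $A$, so they have modulus at most $1$. The bound on $M$ shows that the entries of $M^\top\beta$ also have modulus at most $\|\beta\|_1$. Hence $\|M\alpha\|\le\sqrt a$ and $\|M^\top\beta\|\le\theta\sqrt b$, and

$$\frac1\tau\lesssim\sqrt{\frac r{ab}},\qquad\|\alpha\|\lesssim\sqrt{\frac rb},\qquad\|\beta\|\lesssim\theta\sqrt{\frac ra}. \tag{5}$$

*The anchor noise.* We use the standard net bound, proved in Appendix A.1.

**Lemma 1.** *Let $Z$ have independent centered entries with $\psi_2$-norm at most $C\sigma$. Let $X,X'$ be fixed matrices with $p,p'$ orthonormal columns. There is $C_1$, depending only on $C$, such that for all $t>0$,*

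$$\mathbb P\big(\|X^\top ZX'\|>C_1\sigma\sqrt{p+p'+t}\,\big)\le2e^{-t}.$$

Let the columns of $U$ and $V$ be the $r$ left and right singular vectors of $M$. Define the event

$$\mathcal G=\Big\{\|Z\|\le C_1\sigma\sqrt{3\bar N},\quad\|U^\top ZV\|\le\tau/2\Big\}.$$

Set $c_0=c\sqrt{c'}/(4C_1)$ and $t_0=\tau^2/(8C_1^2\sigma^2)$. Then $t_0\ge2c_0^2\,ab/(\sigma^2r)=2c_0^2\bar N/\rho^2$. Thus $t_0\gtrsim\bar N$. Assumption 8 also gives $t_0\ge2r$, so $C_1\sigma\sqrt{2r+t_0}\le\tau/2$.

Apply Lemma 1 with $(X,X',t)=(I,I,\bar N)$ and with $(U,V,t_0)$. This gives

$$\mathbb P(\mathcal G^c)\le2e^{-\bar N}+2e^{-t_0}\le4e^{-c_1\sqrt{ab}}. \tag{6}$$

On $\mathcal G$, all $r$ singular values of $U^\top SV=U^\top MV+U^\top ZV$ are at least $\tau/2$. Multiplying by $U^\top$ and $V$ cannot increase singular values, so $\hat\tau_r\ge\tau/2$. Therefore, on $\mathcal G$,

$$\|W\|\lesssim\sqrt{\frac r{ab}},\qquad\|Z\|\,\|W\|\lesssim\rho\lesssim1. \tag{7}$$

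*The decomposition.* By (2),

$$q^\top Wx-A_{ij}=\beta^\top(MWM-M)\alpha+\beta^\top MW\xi+\eta^\top WM\alpha+\eta^\top W\xi. \tag{8}$$

The matrices $P=SW$ and $Q=WS$ are orthogonal projections, and $SWS=\widehat S$. Substituting $M=S-Z$ gives

$$\begin{gathered}MW=P-ZW,\qquad WM=Q-WZ,\\ MWM-M=(\widehat S-M)-PZ-ZQ+ZWZ.\end{gathered} \tag{9}$$

Condition on a value of $Z$ for which $\mathcal G$ holds. Then $W$ is fixed, and the coordinates of $\xi$ and $\eta$ remain independent and centered. We bound the root mean square of each term in (8).

*Bounding term 1.* The matrix $\widehat S$ is a best rank-$r$ approximation of $S$ in operator norm. So $\|S-\widehat S\|\le\|S-M\|=\|Z\|$, and $\|\widehat S-M\|\le2\|Z\|$. By (9) and (7),

$$\|MWM-M\|\le(4+\|Z\|\|W\|)\,\|Z\|\lesssim\sigma\sqrt{\bar N}.$$

By (5), term 1 has modulus $\lesssim\sigma r\theta/\sqrt N$.

*Bounding terms 2 and 3.* By (9) and (7), $\|MW\|\lesssim1$ and $\|WM\|\lesssim1$. The two root mean squares are therefore at most

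$$\sigma\|MW\|\|\beta\|\lesssim\sigma\theta\sqrt{r/a}\le\sigma r\theta/\sqrt N\qquad\text{and}\qquad\sigma\|WM\|\|\alpha\|\lesssim\sigma\sqrt{r/b}.$$

*Bounding term 4.* The products $\eta_t\xi_\ell$ are centered and uncorrelated, and $W$ has rank $r$. The root mean square is therefore at most

$$\sigma^2\|W\|_F\le\sigma^2\sqrt r\,\|W\|\lesssim\frac{\sigma^2r}{\sqrt{ab}}\le\rho\,\sigma\sqrt{r/b}.$$

*Collecting terms.* We have shown that, for every $k$,

$$\mathbb E\big[\,|q_k^\top W_kx_k-A_{ij}|\,\mathbf 1_{\mathcal G_k}\big]\le C_2\,\sigma\delta_k .$$

Average over $k$ and apply Markov's inequality. Adding the probabilities (6) that some $\mathcal G_k$ fails gives (3).

If $1\le K=o(\min_k(a_kb_k)^{10})$, then $\min_ka_kb_k\to\infty$ and the sum of exponentials in (3) tends to zero. Finally, $\delta_k\le R_k$ once $a_kb_k\ge3$. This gives (4). ∎

### A.1 Proof of Lemma 1

This is the argument of Vershynin (2018, Theorem 4.4.5). For fixed unit vectors $y,y'$, the variable $(Xy)^\top Z(X'y')$ is a linear combination of the entries of $Z$ whose squared coefficients sum to $1$. By Hoeffding's inequality for sub-gaussian sums (ibid., Theorem 2.6.3), its modulus exceeds $C''\sigma\sqrt u$ with probability at most $2e^{-u}$. Here $C''$ depends only on $C$.

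The two unit spheres have $1/4$-nets of sizes at most $9^p$ and $9^{p'}$ (ibid., Corollary 4.2.13). Moving a maximizing pair $(y,y')$ to these nets loses at most half of $\|X^\top ZX'\|$. A union bound with $u=t+(p+p')\log9$ finishes the proof. ∎

## Appendix B: Proof of Proposition 1

Condition on a value of $Z$ for which $\mathcal G$ holds. Term 1 of (8) has modulus $\lesssim\rho\sqrt r$. We apply Lemma 1 four times with $t=10L$, viewing $\xi$ and $\eta$ as one-column matrices.

Two applications bound terms 2 and 3 by a constant times $\sigma\sqrt L(\|\beta\|+\|\alpha\|)\lesssim\rho\sqrt L$. A third, with $X=[\hat u_1,\dots,\hat u_r]$, gives $\|W\xi\|\lesssim\sigma\sqrt{r+L}\,\|W\|$. The fourth, conditional on $\xi$ as well, gives

$$|\eta^\top W\xi|\lesssim\sigma\sqrt L\,\|W\xi\|\lesssim\rho\sqrt{r+L}\,\sqrt{\sigma^2L/\bar N}\le\rho\sqrt{r+L}.$$

The total is $\lesssim\rho(\sqrt r+\sqrt L)$, as claimed. By (6), the failure probability is at most $8(ab)^{-10}+4e^{-c_1\sqrt{ab}}$. ∎

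## Appendix C: Proof of Theorem 2

Here constants may also depend on the bound for $\sigma$. Fix a group, work on $\mathcal G$, and put $h=\sqrt{r/N}$. By (5) and (7), each of $\|\alpha\|$, $\|\beta\|$, $\|Z\|/\tau$ and $\|Z\|\|W\|$ is $\lesssim h$.

The matrix $(I-P)M=(I-P)(M-\widehat S)$ has norm at most $2\|Z\|$, and $\beta=MM^\dagger\beta$. This and the transposed argument give

$$\|(I-P)\beta\|\lesssim h\|\beta\|,\qquad\|(I-Q)\alpha\|\lesssim h\|\alpha\|. \tag{10}$$

*Bounding term 1.* Since $P(S-\widehat S)=0$, the last identity in (9) can be rewritten as

$$MWM-M=-Z+(I-P)(\widehat S-M)+Z(I-Q)+ZWZ.$$

By (10), the last three summands contribute $\lesssim h\|Z\|\|\alpha\|\|\beta\|\lesssim r^{3/2}/N$ to term 1. For the first, the unconditional bound $\mathbb E|\beta^\top Z\alpha|\le\sigma\|\alpha\|\|\beta\|\lesssim h^2$ suffices.

*Bounding terms 2 to 4.* By (9) and (10), $\|\beta^\top(MW-I)\|$ and $\|(WM-I)\alpha\|$ are $\lesssim h^2$. So terms 2 and 3 differ from $\langle\beta,\xi\rangle$ and $\langle\alpha,\eta\rangle$ by $\lesssim h^2$ in conditional root mean square. Term 4 has conditional root mean square $\lesssim r/\sqrt{ab}\le h^2$.

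*Collecting terms.* Since $h^2\le r^{3/2}/N$, the last step of Appendix A gives $\widehat A_{ij}-A_{ij}=\Lambda+O_p(\omega)$.

Write $\Lambda=\sum_e\gamma_e\varepsilon_e$, where $e$ runs over distinct entries in row $i$ and column $j$. From $\beta=MM^\dagger\beta$ we get $\|\beta\|_\infty\le\sqrt b\,\|\beta\|/\tau\lesssim r/a$. Likewise $\|\alpha\|_\infty\lesssim r/b$. Hence $\max_e|\gamma_e|\lesssim\omega$.

Assumption 4 gives $\mathbb E|\varepsilon_e|^3\lesssim\sigma_e^3\lesssim\sigma_e^2$. If $\omega=o(s)$, then

$$s^{-3}\sum_e\mathbb E|\gamma_e\varepsilon_e|^3\lesssim\omega/s\to0.$$

Lyapunov's central limit theorem and Slutsky's lemma complete the proof. ∎

## Appendix D: Proof of Proposition 2

Let $d\ge16$ be a power of two, and put $z=\sqrt d/2$. All random matrices inverted below are almost surely invertible.

*A shifted Gaussian matrix.* Let $B_p=zI_p+G_p$, where $G_p$ is $p\times p$ with independent standard normal entries. Put $f_p=\mathbb E\|B_p^{-1}e_1\|^{-2}$. The law of $B_p$ is invariant under orthogonal conjugation, so

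$$\mathbb E\|B_p^{-1}y\|^{-2}=f_p\|y\|^{-2}\qquad\text{for every fixed }y\ne0. \tag{11}$$

We claim that $f_d\le4$. Write the last $p-1$ rows of $B_p$ as $[\,g\;\;B'\,]$. Here $g$ is standard normal, and $B'$ is an independent copy of $B_{p-1}$. Let $v$ be the unit vector in the direction of $(1,-B'^{-1}g)$.

Then $B_pv=(zv_1+\gamma)e_1$, where $\gamma=e_1^\top G_pv$ is standard normal and independent of $v$. Hence $f_p=1+z^2\,\mathbb Ev_1^2$. We also have $v_1^2\le\min\{1,\|B'^{-1}g\|^{-2}\}$, and $\mathbb E\|g\|^{-2}=1/(p-3)$ for $p\ge4$. With (11), this gives

$$f_p\le1+\frac d4,\qquad f_p\le1+\frac{d}{4(p-3)}\,f_{p-1}.$$

For $d/2<p\le d$, the coefficient of $f_{p-1}$ is at most $2/3$. Thus $f_d\le3+(2/3)^{d/2}(1+d/4)\le4$.

*The instance.* Let $H$ be the symmetric $d\times d$ Sylvester–Hadamard matrix, so its entries are $\pm1$ and $H/\sqrt d$ is orthogonal. Set $M=\tfrac12\operatorname{diag}(H,H,H)$. All singular values of $M$ are equal, and $\|M\|_F^2=(3d)^2/12$.

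Take $m=n=i=j=3d+1$. Reveal every entry except $(i,j)$, and use all other rows and columns as anchors. For $\ell\le3d$, let $u_\ell=e_\ell$ and $v_\ell=Me_\ell$. Let $u_i=e_1$ and $v_j=0$. Then $\beta=e_1$, $\mathbb Ex=0$ and $A_{ij}=0$. The original Assumption 3 holds with $\mu=3d$.

Place independent standard normal noise on $x$ and on five blocks of $S$. Put no noise elsewhere, which Assumption 4 permits. Choose the five blocks so that

$$S^\top=\begin{pmatrix}T_1&0&0\\F_1&T_2&0\\0&F_2&T_3\end{pmatrix},$$

where the $F_\ell$ and the $T_\ell-H/2$ are independent standard Gaussian matrices. Assumptions 1–7 now hold with fixed constants.

*The error.* We have $q=(y,0,0)$ with $y=He_1/2$, so $\|y\|^2=d/4$. Since $r=3d$, the fitted weights are $\hat\beta=(S^\top)^{-1}q$. Their third block is

$$T_3^{-1}F_2\,T_2^{-1}F_1\,T_1^{-1}y.$$

Each $T_\ell$ has the law of $(H/\sqrt d)B_d$, so it satisfies (11) with $p=d$. Each $F_\ell$ satisfies $\mathbb E\|F_\ell y'\|^{-2}=\|y'\|^{-2}/(d-2)$ for fixed $y'\neq0$. Integrating out the five independent factors in turn gives

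$$\mathbb E\|\hat\beta\|^{-2}\le\frac{f_d^3}{(d-2)^2}\cdot\frac4d=O(d^{-3}).$$

By Markov's inequality, $d^{3/2}/\|\hat\beta\|=O_p(1)$. Finally, $(\widehat A_{ij}-A_{ij})/\|\hat\beta\|=\langle x,\hat\beta\rangle/\|\hat\beta\|$ is standard normal, so its reciprocal is $O_p(1)$. Multiplying the two bounds proves the claim. ∎
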